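# The Exact Price of Computational Efficiency in Distributionally Robust Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for offline reinforcement learning (RL) in $d$-rectangular linear distributionally robust Markov decision processes (DRMDPs) depend on a weighted sum of the standard errors of the $d$ latent factors. We show that this *diagonal rate* can be a computational barrier without being a statistical one, and we determine the largest possible gap. For every feature map and every data distribution with uniform coverage, a polynomial-time algorithm attains the diagonal rate, and no algorithm improves on it by more than $d^{1/6+o(1)}$, up to factors polynomial in the horizon and logarithmic in the number of actions. We then construct problems with two actions and horizon two on which the full improvement of $d^{1/6}$ is statistically achievable. If learning with errors is hard, no polynomial-time algorithm achieves any polynomial improvement on them. Under this assumption, efficiency and minimax optimality for the given features and data are therefore incompatible, and the worst-case price of efficiency is exactly $d^{1/3\pm o(1)}$ in sample size.

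## 1 Introduction

Robust offline RL uses data from a nominal environment to learn a policy that performs well under perturbed dynamics. The basic model with function approximation is the $d$-rectangular linear DRMDP [1, 2]. Each transition is a known mixture of $d$ unknown factors, and nature perturbs the factors separately.

Liu and Xu [3] asked whether an algorithm for robust offline RL with function approximation can be both computationally efficient and minimax optimal. For this model they gave an efficient algorithm with suboptimality $\tilde O(\sqrt d)\,\Phi$. Their uncertainty function $\Phi$ is built from the diagonal expression $\sum_i\|\phi_i(s,a)\mathbf 1_i\|_{\Lambda^{-1}}$, which replaces the Mahalanobis norm of standard offline RL. They proved a lower bound of order $\Phi$ on one family of instances, in which the unknown quantity is the reward. They also suggested that robustness makes function approximation harder.

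A lower bound on one family does not tell a learner whether the diagonal rate is necessary for the features and data it actually has. This leads to the following question:

> *Given the feature map and the data distribution, how close to the minimax risk can a polynomial-time algorithm get?*

We call the feature map together with the data distribution a *design*, and write $\Psi$ for its diagonal rate, defined in (3.3). Our contributions are as follows.

- **A lower bound for every design.** The minimax risk of every design with uniform coverage is at least $d^{-1/6-o(1)}\Psi/\sqrt{\log 2|\mathcal A|}$ (Theorem 6.1). An efficient algorithm has risk $\tilde O(H^3\Psi)$ (Theorem 4.1). Both results are unconditional.
- **An algorithm that beats the diagonal rate.** On a random design with two actions and horizon two, the minimax risk is $\tilde O(d^{-1/6}\Psi)$ (Theorem 5.2). Thus the exponent $1/6$ is sharp.
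- **A matching computational lower bound.** On the same design, every polynomial-time learner has risk at least $d^{-\varepsilon}\Psi$ for every $\varepsilon>0$, assuming hardness of learning with errors (Theorem 7.2). This holds for every fixed uncertainty level $\rho\in(0,1)$.

**Table 1.** Risk bounds, omitting factors $d^{o(1)}$, $\mathrm{poly}(H)$ and $\sqrt{\log 2|\mathcal A|}$. The lower bound in the starred entry is conditional.

| Setting | Unrestricted computation | Polynomial time |
|---|---|---|
| Liu and Xu [3] | $\ge\Phi$ on one family | $\le\sqrt d\,\Phi$ |
| Every design (ours) | $\ge d^{-1/6}\Psi$ | $\le\Psi$ |
| Design of Section 5, robust (ours) | $d^{-1/6}\Psi\asymp d^{3/2}/\sqrt K$ | $\Psi\asymp d^{5/3}/\sqrt K\ {}^{*}$ |
| Same design, non-robust | $\le 1/\sqrt K$ | $\le 1/\sqrt K$ |

These results do not contradict the theorems of [3]. They show that the diagonal rate is not an information-theoretic limit design by design, and that on some designs no efficient algorithm reaches the true limit.

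**Notations.** The operations $t_+=\max\{t,0\}$ and $u\circ w$ (product) act coordinatewise. We write $\mathrm{span}(f)=\max f-\min f$, $\|w\|_M=\sqrt{w^\top Mw}$ and $\mathbb T=\mathbb R/\mathbb Z$. The $i$-th basis vector is $\mathbf 1_i$, and the all-ones vector is $\mathbf 1$. Throughout, $\rho\in(0,1)$ is fixed, constants $c,C$ may depend on $\rho$, and $d$ is sufficiently large. The notation $o(1)$ refers to $d\to\infty$, uniformly over designs. Auxiliary symbols are local to the proof that introduces them.

## 2 Most Related Work

**Linear DRMDPs.** Offline guarantees appear in [2, 3, 4, 5]. In particular, Wang, Shi and Chi [5] obtained the diagonal bounds independently of [3]. In the tabular setting, total variation robustness does not increase the minimax sample complexity [6]. To our knowledge, no earlier work gives a lower bound for every design in the linear model, or improves on the diagonal rate in the minimax sense by a power of $d$.

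**Computational gaps in RL.** Gaps are known under linear realizability of optimal values [7] and for exploration in block MDPs [8]. Those constructions have exponentially many states. Ours has $O(d)$ states, and both planning and non-robust learning are trivial in it.

**Nonsmooth functionals.** Under independent Gaussian noise, the plug-in estimator of the $\ell_1$ norm of a mean can be improved only logarithmically [9, 10]. The $\ell_2$ norm in dimension $k$ can be estimated with error $k^{1/4}$ [11], and [12] extends this to correlated noise. Our problem amounts to estimating an $\ell_1$-type functional under an arbitrary known covariance.

**Continuous learning with errors.** This problem was introduced in [13] and shown to be as hard as standard learning with errors in [14]. Diakonikolas, Kane and Ren [15] derived hardness of ReLU regression from it, using a correlation of order $\eta^2$ between a ReLU and a function of period $\eta$. We use the same correlation.

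## 3 Problem Formulation

**$d$-rectangular linear DRMDPs.** Let $\mathcal S$ and $\mathcal A$ be finite, let $H\ge2$, and write $x=(s,a)$. We use the model of [3].

**Assumption 3.1.** The entries of $\phi(x)\in\mathbb R^d$ are nonnegative and sum to one. The nominal kernel is $P^0_h(\cdot\mid x)=\sum_i\phi_i(x)\mu_{h,i}$, where each $\mu_{h,i}$ is a distribution on $\mathcal S$. The reward is $r_h=\phi^\top\theta_h$, where
$$\theta_h\in\Theta:=\{\theta:\|\theta\|_2\le\sqrt d,\ \phi(x)^\top\theta\in[0,1]\text{ for all }x\}.$$

**Robust Bellman equation.** Nature may move each factor by at most $\rho$ in total variation (TV). The robust values of a Markov policy $\pi$ satisfy $V^\pi_{H+1}=0$ and [3]
$$Q^\pi_h(x)=r_h(x)+\sum_i\phi_i(x)F(\mu_{h,i},V^\pi_{h+1}),\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(s)}Q_h^\pi(s,a),\tag{3.1}$$
where
$$F(\mu,V):=\inf_{\mathrm{TV}(\mu',\mu)\le\rho}\mathbb E_{\mu'}V=\min V+\int_{\min V}^{\max V}\big(\mu(V>u)-\rho\big)_+\,du.\tag{3.2}$$
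Indeed, each tail probability can drop by at most $\rho$, and moving the top $\rho$ of the mass to a minimizer of $V$ attains all these bounds at once. The optimal values $V^\star_h,Q^\star_h$ satisfy (3.1) with a maximum over actions.

**Offline dataset and the learning goal.** A *design* is a tuple $(\mathcal S,\mathcal A,H,\phi,\xi)$, where $\xi$ is a distribution on $\mathcal S\times\mathcal A$. For each $h<H$, the dataset contains $K$ transitions $x_h^\tau\sim\xi$, $s_{h+1}^\tau\sim P_h^0(\cdot\mid x_h^\tau)$, all independent. For $H=2$ this is equivalent to observing $K$ trajectories.

A learner receives the design, the rewards and the dataset, and returns a policy $\hat\pi$. Its risk is
$$\mathrm{Risk}=\sup_{\theta,\mu}\ \mathbb E\max_s\big[V_1^\star(s)-V_1^{\hat\pi}(s)\big].$$
The minimax risk $\mathrm{Risk}^\star$ of the design is the infimum over learners. A learner is *efficient* if it is a single randomized algorithm running in time polynomial in $|\mathcal S|,|\mathcal A|,H,d,K$. As usual for reductions between continuous problems, real numbers are represented to polynomially many bits, and we suppress the rounding errors.

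**Assumption 3.2.** We have $\kappa:=\lambda_{\min}(\mathbb E_\xi\phi\phi^\top)>0$ and $K\ge\kappa^{-2}\log^6d$.

The upper bounds of [3] likewise require uniform coverage and $K\gtrsim\kappa^{-2}$.

**The diagonal rate.** Let $\Lambda=K\,\mathbb E_\xi\phi\phi^\top$ and $\sigma_i=\|\mathbf 1_i\|_{\Lambda^{-1}}\in[K^{-1/2},(K\kappa)^{-1/2}]$. Decisions depend on differences of values, so we apply the diagonal expression of [3] to differences of features:
$$D(x,x')=\sum_i|\phi_i(x)-\phi_i(x')|\,\sigma_i.$$
Let $D_{\rm act}$ be the maximum of $D$ over pairs $x,x'$ with the same state, and $D_{\rm all}$ its maximum over all pairs. Define two normalizing constants in $[0,1]$:
$$\delta=\max_{s,a,a'}\tfrac12\|\phi(s,a)-\phi(s,a')\|_1,\qquad R=\max_{\theta\in\Theta}\mathrm{span}\big(\max_a\phi(\cdot,a)^\top\theta\big).$$
The diagonal rate is
$$\Psi=R\,\big(D_{\rm act}+\mathbb 1\{H\ge3\}\,\delta D_{\rm all}\big).\tag{3.3}$$

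## 4 Warmup: Plug-in Robust Value Iteration

We first estimate the tail probabilities in (3.2) by least squares. This is a penalty-free relative of the algorithms in [3, 5].

> **Algorithm 1.** Set $\hat\nu_H=0$. At every step, $\hat Q_h=\phi^\top(\theta_h+\hat\nu_h)$, $\hat V_h=\max_a\hat Q_h(\cdot,a)$, and $\hat\pi_h$ is greedy. For $h=H-1,\dots,1$:
> 1. Let $\hat\Lambda_h=\sum_\tau\phi(x_h^\tau)\phi(x_h^\tau)^\top$.
> 2. Let $\hat p(u)=\hat\Lambda_h^\dagger\sum_\tau\phi(x_h^\tau)\mathbb 1\{\hat V_{h+1}(s_{h+1}^\tau)>u\}$, clipped to $[0,1]^d$.
> 3. Define $\hat\nu_{h,i}$ by the right side of (3.2), with $V=\hat V_{h+1}$ and $\hat p_i(u)$ in place of $\mu(V>u)$.

The integral is a sum of at most $|\mathcal S|$ terms, so the algorithm is efficient.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, Algorithm 1 has risk at most $2H^3\sqrt{\log 2d}\;\Psi$.*

The proof is in Appendix A. We have not optimized the dependence on $H$.

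## 5 Beating the Diagonal Rate

We construct a design in which a random subspace of dimension about $d^{2/3}$ is poorly covered.

**The design $\mathfrak D_A$.** Let $m$ be an integer, and set $n=m^3$, $k=m^2$ and $d=2n+1$. Let $A\in\mathbb R^{n\times k}$ have independent $\mathcal N(0,1)$ entries and rows $a_i$. Let $u_1,\dots,u_n$ be an orthonormal basis of $\mathbb R^n$, computed by Gram–Schmidt, whose first $k$ vectors span the range of $A$. Set $\lambda_j=1/m$ for $j\le k$ and $\lambda_j=1$ otherwise.

Index the factors by $0$ and by $(\pm,i)$ for $i\in[n]$. Take $H=|\mathcal A|=2$ and the following $3n+1$ states.

- At a decision state $s_\circ$, action 1 has feature $\frac1{2n}\sum_i(\mathbf 1_{+,i}+\mathbf 1_{-,i})$ and action 2 has feature $\mathbf 1_0$.
- For each $i\in[n]$, there is a state at which both actions have feature $\frac12(\mathbf 1_{+,i}+\mathbf 1_{-,i})$.
- For each $j\in[n]$ and $e\in\{\pm1\}$, there is a state at which both actions have feature
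$$\frac1{2n}\sum_i\big[(1+e\lambda_ju_{ji})\mathbf 1_{+,i}+(1-e\lambda_ju_{ji})\mathbf 1_{-,i}\big].$$

The distribution $\xi$ picks $s_\circ$ with probability $1/2$ and each other state with probability $1/(6n)$. The action is uniform. We put $\sigma=n^{5/3}/\sqrt K$.

**Intuition.** By (3.2), the robust value of action 1 is an average of hinge functions. As a function of the poorly covered directions $v\in\mathbb R^k$, it has the form
$$f_b(v)=\frac1n\sum_{i=1}^n\big(b_i+\langle a_i,v\rangle\big)_+ .$$
The offsets $b$ depend on the instance and may be chosen after seeing $A$. Even so, $f_b$ is nearly determined by a few projections of $v$ and by $\|v\|_2$. These can be estimated much more accurately than $v$ itself.

**Lemma 5.1 (Regularity).** *With probability $1-o(1)$ over $A$, every $b\in\mathbb R^n$ admits a subspace $E(b)\subset\mathbb R^k$ of dimension at most $2m$ such that*
$$|f_b(v)-f_b(v')|\le C\sqrt{(\log n)/m}\quad\text{whenever }\|v\|_2=\|v'\|_2\le1\text{ and }v-v'\perp E(b).$$

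The proof is a greedy argument in the spirit of weak regularity [16].

**The estimator.** The function $V_2^\star$ is known from the rewards. Fix a threshold $u$ and let $p\in[0,1]^d$ have entries $\mu_{1,i}(V_2^\star>u)$. Write $p_{\pm,i}=z_i\pm y_i$, and let $\bar z$ be the average of the $z_i$. The event $V_2^\star(s_2)>u$ has probability $z_i$ from state $i$, and probability $\bar z+e\lambda_j\langle u_j,y\rangle/n$ from state $(j,e)$.

Let $\hat z_i$ be the empirical frequency of this event from state $i$. Let $\langle u_j,\hat y\rangle$ be $n/(2\lambda_j)$ times the difference of the frequencies from $(j,+1)$ and $(j,-1)$.

> **Algorithm 2** (estimating $\frac1n\sum_i(p_{+,i}-\rho)_+$).
> 1. Form three disjoint folds, each with $\lfloor K/(36n)\rfloor$ samples of every distinct feature vector. Compute $\hat z^{(l)},\hat y^{(l)}$ on fold $l=0,1,2$.
> 2. Set $b=(\hat z^{(0)}+\hat y^{(0)}-\rho\mathbf 1)/\sigma$ and $X^{(l)}=A^\dagger(\hat y^{(l)}-\hat y^{(0)})/\sigma$ for $l=1,2$.
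> 3. Let $P$ project onto $E(b/C_0)$, where $C_0$ is a large constant, and let $P^\perp=I-P$.
> 4. Choose $\hat v$ with $P\hat v=PX^{(1)}$ and $\|P^\perp\hat v\|_2^2=\langle P^\perp X^{(1)},P^\perp X^{(2)}\rangle_+$. Return $\sigma f_b(\hat v)$.

Replacing $\hat y$ by $-\hat y$ handles the factors $(-,i)$, and an empirical frequency handles factor $0$. The learner integrates these estimates over $u$ as in (3.2) and acts greedily. If the folds cannot be formed, it acts arbitrarily.

**Theorem 5.2.** *With probability $1-o(1)$ over $A$, for all $K\ge d^8$, the design $\mathfrak D_A$ satisfies Assumption 3.2, has $\Psi\asymp d^{5/3}/\sqrt K$, and has*
$$\mathrm{Risk}^\star\le C\,d^{-1/6}\sqrt{\log d}\;\Psi.$$

The proof is in Appendix B. The only inefficient part of Algorithm 2 is finding the subspace in line 3.

## 6 Information-Theoretic Lower Bound

Up to the factors displayed below, no design allows a larger improvement.

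**Theorem 6.1.** *Every design satisfying Assumptions 3.1 and 3.2 has*
$$\mathrm{Risk}^\star\ge\frac{d^{-1/6-o(1)}}{\sqrt{\log2|\mathcal A|}}\;\Psi.$$

**Challenges in the construction of hard instances.** Classical lower bounds for $\ell_1$-type functionals use independent priors on the coordinates [9, 10]. Under an arbitrary covariance, the well-covered directions can reveal which of these priors was used. We therefore distinguish two cases.

- If the noise lies mostly in $k$ dimensions, a change of variance of order $k^{-1/2}$ is undetectable. It moves the robust value by about $k^{-1/4}\Psi$.
- Otherwise, we form groups of about $d/k$ factors such that random representatives of the groups have well-conditioned noise. A periodic perturbation spread over each group is then undetectable. It moves the robust value by about $\sqrt{k/d}\,\Psi$.

The two effects balance at $k=d^{2/3}$, which gives the exponent $1/6$. The proof is in Appendix C.

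## 7 Computational Lower Bound

**Assumption 7.1 (Continuous learning with errors).** Let $w$ be a uniformly random unit vector in $\mathbb R^\ell$. For every integer constant $c\ge1$, no randomized polynomial-time algorithm has non-negligible advantage in distinguishing $\ell^c$ samples
$$\big(a,\ \ell\langle a,w\rangle+e\bmod1\big),\qquad a\sim\mathcal N(0,I_\ell),\quad e\sim\mathcal N(0,\ell^{-2c}),$$
from samples whose second entry is independent and uniform on $\mathbb T$.

This follows from the polynomial hardness of standard learning with errors [14]. It also follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors [13].

**Theorem 7.2.** *Suppose Assumption 7.1 holds. Fix an efficient learner and constants $\varepsilon>0$ and $C\ge8$, and let $d^8\le K\le d^C$. With probability $1-o(1)$ over $A$, the learner has risk at least $d^{-\varepsilon}\Psi$ on $\mathfrak D_A$.*

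The proof is in Appendix D. Combining the four theorems answers the question in the introduction.

**Corollary 7.3.** *Consider designs satisfying Assumptions 3.1 and 3.2 with $H$ and $\log|\mathcal A|$ at most $d^{o(1)}$. Algorithm 1 has risk at most $d^{1/6+o(1)}\,\mathrm{Risk}^\star$ on each of them. Under Assumption 7.1, for every $\varepsilon>0$, no efficient learner has risk at most $d^{1/6-\varepsilon}\,\mathrm{Risk}^\star$ on all of them, even when $H=|\mathcal A|=2$.*

Since $\Psi$ is proportional to $K^{-1/2}$, the corresponding factor in sample size is $d^{1/3\pm o(1)}$.

**Remark 7.4.** Robustness is the cause of the gap. When $\rho=0$, comparing the two sample means of the return at $s_\circ$ has risk $O(K^{-1/2})$ on $\mathfrak D_A$. For each fixed $\rho\in(0,1)$, the minimax risk on the same data is $d^{3/2\pm o(1)}K^{-1/2}$, unconditionally.

## 8 Conclusions

In $d$-rectangular linear DRMDPs with TV uncertainty, the diagonal rate determines the minimax risk of every design up to $d^{1/6+o(1)}$, apart from the stated factors in $H$ and $|\mathcal A|$. This exponent is sharp. Under a standard lattice assumption, it is also exactly what efficient learners lose in the worst case.

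Our results concern the large-sample regime of Assumption 3.2, and for $H\ge3$ they use independent transitions from a fixed distribution. The sharp dependence on the horizon and the price of efficiency for other divergences remain open.

## A Proof of Theorem 4.1

**Step 1: the regression error.** The set $\Theta$ is convex and contains $[0,1]^d$, and $\hat\nu_h\in[0,H-1]^d$. Hence $(\theta_h+\hat\nu_h)/H\in\Theta$, which gives $\mathrm{span}(\hat V_h)\le HR$. By Lemma F.1, the event
$$\Lambda/2\preceq\hat\Lambda_h\preceq2\Lambda\tag{A.1}$$
fails with probability at most $2de^{-K\kappa/8}\le K^{-1/2}$.

Condition on $\hat V_{h+1}$, which is independent of the step-$h$ data, and on the pairs $x_h^\tau$. On (A.1), the error of $\hat p_i(u)$ before clipping is centered and sub-Gaussian with variance proxy $(\hat\Lambda_h^{-1})_{ii}/4\le\sigma_i^2/2$. After clipping, the error is always at most $1\le\sqrt K\sigma_i$. Integrating over $u$ gives
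$$\mathbb E\epsilon_h\le2HR\sqrt{\log2d},\qquad\epsilon_h:=\max_i|\hat\nu_{h,i}-F(\mu_{h,i},\hat V_{h+1})|/\sigma_i.$$

**Step 2: suboptimality decomposition.** Let $o_h=\mathrm{span}(\hat V_h-V_h^\star)$, so $o_H=0$. Each number $F(\mu_{h,i},\hat V_{h+1})-F(\mu_{h,i},V^\star_{h+1})$ lies between the minimum and maximum of $\hat V_{h+1}-V^\star_{h+1}$. Therefore
$$|(\hat Q_h-Q_h^\star)(x)-(\hat Q_h-Q_h^\star)(x')|\le\epsilon_hD(x,x')+\tfrac12\|\phi(x)-\phi(x')\|_1\,o_{h+1}.$$
It follows that $o_h\le\epsilon_hD_{\rm all}+o_{h+1}$. Greediness also gives
$$V_h^\star(s)-Q_h^\star(s,\hat\pi_h(s))\le\epsilon_hD_{\rm act}+\delta o_{h+1}.$$
Since $F$ is nonexpansive in $V$ for the supremum norm, the suboptimality is at most the sum of these bounds over $h<H$. Step 1 completes the proof. ∎

## B Proof of Theorem 5.2

Let $\mathcal E$ be the event that all singular values of $A$ lie in $[\sqrt n/2,2\sqrt n]$ and all $\|a_i\|_2^2$ lie in $[k/2,4k]$. It has probability $1-o(1)$ by Lemma F.2. Assume that $\mathcal E$ and the conclusion of Lemma 5.1 hold.

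**Step 1: the covariance.** For any $p\in\mathbb R^d$, written in the coordinates $(p_0,z,y)$,
$$\frac{p^\top\Lambda p}K=\frac{p_0^2}4+\frac{7\bar z^2}{12}+\frac{\|z\|_2^2}{6n}+\frac1{3n^3}\sum_j\lambda_j^2\langle u_j,y\rangle^2.$$
Thus $\kappa=n^{-11/3}/6$, and $K\ge d^8$ implies Assumption 3.2.

Let $\Pi$ project onto the range of $A$. If $p\sim\mathcal N(0,\Lambda^{-1})$, then $p_0,z,y$ are independent, and
$$\mathrm{Var}(p_0)=\frac4K,\qquad\mathrm{Cov}(z)\preceq\frac{6n}KI,\qquad\mathrm{Cov}(y)=3\sigma^2\Big(m\Pi+\frac{I-\Pi}m\Big).\tag{B.1}$$
On $\mathcal E$ we have $\Pi_{ii}=a_i^\top(A^\top A)^{-1}a_i\asymp1/m$, so $\sigma_{\pm,i}\asymp\sigma$. The parameter $\theta=\mathbf 1_0$ shows that $R=1$. Hence $\Psi\asymp\sigma$.

**Step 2: reduction to $f_b$.** The folds exist except with probability $(3n+2)e^{-K/(48n)}\le K^{-1/2}$. This event and the error for factor $0$ contribute $O(\sqrt{n/K})$, which is negligible.

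Within a fold, the errors $\langle u_j,\hat y-y\rangle$ are independent, centered and sub-Gaussian with variance proxy $C\sigma^2/(m\lambda_j^2)$. So the vectors $g^{(l)}=A^\dagger(\hat y^{(l)}-y)/\sigma$ are independent, centered and sub-Gaussian with variance proxy $C/k$ in every direction.

Put $v=-g^{(0)}$. Then $X^{(l)}=v+g^{(l)}$, and
$$(z+y-\rho\mathbf 1)/\sigma=b+Av-\zeta,\qquad\sigma\zeta=\hat z^{(0)}-z+(I-\Pi)(\hat y^{(0)}-y).$$
Since $\mathbb E\|\zeta\|_2^2/n\le C/m$, the target of Algorithm 2 differs from $\sigma f_b(v)$ by at most $C\sigma/\sqrt m$ in expectation.

**Step 3: estimating $f_b(v)$.** Condition on fold $0$. Let $r=\|P^\perp v\|_2$ and $\hat r=\|P^\perp\hat v\|_2$. Independence of folds 1 and 2 gives
$$\mathbb E\|P(\hat v-v)\|_2^2\le Cm/k,\qquad\mathbb E(\hat r^2-r^2)^2\le C(1+r^2)/k.$$
Let $v'$ satisfy $Pv'=Pv$, with $P^\perp v'$ of length $r$ in the direction of $P^\perp\hat v$ (any direction if $\hat r=0$). Use $|\hat r-r|^2\le|\hat r^2-r^2|$ and $k=m^2$, and average over fold $0$. This yields $\mathbb E\|\hat v-v'\|_2\le C/\sqrt m$. The function $f_b$ is 2-Lipschitz on $\mathcal E$, so $\mathbb E|f_b(\hat v)-f_b(v')|\le C/\sqrt m$.

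Now $\|v'\|_2=\|v\|_2$, $v-v'\perp E(b/C_0)$ and $f_b(\cdot)=C_0f_{b/C_0}(\cdot/C_0)$. Lemma 5.1 therefore gives
$$|f_b(v)-f_b(v')|\le C\sqrt{(\log n)/m}+4\|v\|_2\mathbb 1\{\|v\|_2>C_0\}.$$
A net argument gives $\mathbb P(\|v\|_2>t)\le5^ke^{-ckt^2}$. So the last term has expectation at most $e^{-k}$ when $C_0$ is large.

For each $u$, the expected error is thus at most $C\sigma\sqrt{(\log n)/m}$. We integrate over an interval of length at most one. The suboptimality of the greedy action is at most the sum of the errors in the two action values, and $\sqrt m\asymp d^{1/6}$. ∎

## C Proof of the Information-Theoretic Lower Bound

### C.1 Construction of Hard Instances

The four lemmas of this subsection are proved in Appendix E.

Let $z_\rho$ be the upper $\rho$-quantile of $\mathcal N(0,1)$, let $c_\rho$ be the normal density at $z_\rho$, and set $\Sigma=c_\rho^2\Lambda^{-1}/2$. For a finite set $\mathcal W\subset\mathbb R^d$, write $|v|_{\mathcal W}=\max_{w\in\mathcal W}|w^\top v|$. For states $s,s'$, let
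$$\mathcal W(s,s')=\{\phi(x)-\phi(x'):x,x'\in\{s,s'\}\times\mathcal A\}.$$

Random vectors $t^0,t^1\in\mathbb R^d$ are *$(\mathcal W,\gamma)$-separated* if two conditions hold. First, the means $c^j=\mathbb E\,t^j_+$ lie in $[0,1]^d$ and satisfy $|c^1-c^0|_{\mathcal W}=\gamma>0$. Second, each $t^j$ is *typical* with probability $1-o(1)$, meaning that
$$|t^j_+-c^j|_{\mathcal W}\le\gamma/100\quad\text{and}\quad\|t^j\|_\infty\le(\log d)/\sqrt{K\kappa}.$$

**Lemma C.1 (Reduction to testing).** *Let $R>0$, let $t^0,t^1$ be $(\mathcal W(s,s'),\gamma)$-separated, and let $N\sim\mathcal N(0,\Gamma)$ be independent of them, with $\Gamma\preceq\Sigma$. For a sufficiently small constant $c$, suppose that one of the following holds:*

*(a) $s=s'$, and some learner has risk at most $cR\gamma$;*

*(b) $H\ge3$, $\delta>0$, and some learner has risk at most $cR\delta\gamma$.*

*Then there is a test $\psi$ with $\mathbb P(\psi(t^1+N)=1)-\mathbb P(\psi(t^0+N)=1)\ge1/2$.*

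*In case (a), the test consists of one call to the learner and a polynomial-time computation, given $c^0,c^1,\Gamma$ and a parameter attaining $R$.*

Our main prior rounds a Gaussian vector to a randomly shifted grid. Let $[\cdot]\in[-1/2,1/2)$ denote the representative modulo one, applied coordinatewise.

**Lemma C.2 (Rounding).** *Let $\Gamma$ be a covariance matrix with diagonal entries at most 5, and let $\eta>0$ be below a small absolute constant. Let $N,N'\sim\mathcal N(0,\Gamma)$ and a torus-valued vector $T$ be independent. Define $t=N'+\eta[T-N'/\eta]$.*

*(a) We have $t+N=X+\eta[W-X/(2\eta)]$ with $W=T+Z\bmod1$. Here $X\sim\mathcal N(0,2\Gamma)$, $Z\sim\mathcal N(0,\Gamma/(2\eta^2))$ and $T$ are independent.*

*(b) Suppose that $\Gamma_{ii}\ge1/2$ and that the density of $T_i$ is within $\epsilon$ in $L^1$ of $1-\alpha\cos(2\pi\,\cdot)$, where $\alpha\in[0,1]$. Then $\mathbb E(t_i)_+$ exceeds its value for uniform $T_i$ by at least $c\alpha\eta^2-C\epsilon$.*

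*(c) Suppose that $T$ consists of independent blocks, each with density at most 2. Then for every $w$, the variable $w^\top(t_+-\mathbb Et_+)$ has sub-Gaussian norm at most $C\big(\|w\|_2+\max_{\|u\|_\infty\le1}\|u\circ w\|_\Gamma\big)$.*

A *random transversal* of disjoint groups selects one uniform element from each group, independently.

**Lemma C.3 (Grouping).** *Consider at most $d$ vectors $v_i\in\mathbb R^d$ with $1/2\le\|v_i\|_2^2\le1$. Let the weights $w_i\ge1/(4d)$ satisfy $\sum_iw_i\ge1/8$ and $\sum_iw_iv_iv_i^\top\preceq d^{-2/3}I$. Then there are disjoint groups of indices such that:*

- *each group has size at most $d^{1/3+o(1)}$;*
- *the groups have total weight at least $d^{-o(1)}$;*
- *with probability at least $1-d^{-2}$, the Gram matrix of a random transversal is at least $\lambda I$, where $\lambda=d^{-o(1)}\le1$.*

For a group $J\subset[d]$, define on $\mathbb T^J$
$$S_J(x)=\frac1{\sqrt{|J|}\,\log d}\sum_{i\in J}\cos2\pi x_i,\qquad h_J=1-\mathrm{clip}_{[-1,1]}(S_J).$$
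Shifting all coordinates by $1/2$ reverses the sign of $S_J$. So $h_J$ is a probability density bounded by 2. For uniform $x$, Hoeffding's inequality gives $\mathbb P(|S_J|>1)\le2e^{-(\log d)^2/2}$. Since $|S_J|\le\sqrt d$,
$$\|h_J-(1-S_J)\|_{L^2}\le d^{-10}.\tag{C.1}$$

**Lemma C.4 (Undetectability).** *Let $T\in\mathbb T^d$ have independent blocks with densities $h_J$ on disjoint groups $J$, and independent uniform coordinates elsewhere. Let $Z\sim\mathcal N(0,\Gamma/(2\eta^2))$ be independent of $T$. Suppose a random transversal $S$ has $\Gamma_{SS}\succeq(\eta^2\log d)I$ with probability at least $1-d^{-2}$. Then $T+Z\bmod1$ has KL divergence at most $1/d$ from the uniform distribution.*

### C.2 Proof of Theorem 6.1

**Proposition C.5.** *Let $\mathcal W$ be finite, with $D=\max_{w\in\mathcal W}\sum_i|w_i|\sigma_i>0$. There are a $(\mathcal W,\gamma)$-separated pair and a covariance $\Gamma\preceq\Sigma$ such that, for independent $N\sim\mathcal N(0,\Gamma)$,*
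$$\gamma\ge\frac{d^{-1/6-o(1)}D}{\sqrt{\log2|\mathcal W|}},\qquad\mathrm{TV}(t^0+N,\ t^1+N)\le\frac1{10}.$$

*Proof.* Positive parts commute with positive scaling. So we may rescale the coordinates and $\mathcal W$ until $\Sigma$ has unit diagonal and $\max_{\mathcal W}\|w\|_1=1$. The boundedness requirements then follow from $\|t^j\|_\infty\le\log d$ with probability $1-o(1)$ and $\|c^j\|_\infty\le2$. Both are immediate in each construction below.

Put
$$G=\max_{w\in\mathcal W,\ \|u\|_\infty\le1}\|u\circ w\|_\Sigma.$$
Averaging over random signs $u$ shows that $\|w\|_2\le G$ on $\mathcal W$.

Fix $w\in\mathcal W$ with $\|w\|_1=1$, and negate it if necessary so that its positive entries sum to at least $1/2$. The set $I_0=\{i:w_i\ge1/(4d)\}$ then has weight at least $1/4$.

Write $\Sigma$ as the Gram matrix of unit vectors $a_i\in\mathbb R^d$. Let $\Pi$ project onto the eigenspaces of $\sum_{I_0}w_ia_ia_i^\top$ with eigenvalue above $d^{-2/3}$. Its rank is at most $d^{2/3}$. Let $I_1=\{i\in I_0:\|\Pi a_i\|_2^2\ge1/2\}$ and $I_2=I_0\setminus I_1$. One of these sets has weight at least $1/8$.

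**Case 1: $I_1$ has weight at least $1/8$.** Let $\Gamma=\Sigma$, $\alpha=d^{-1/6}/10$ and $g\sim\mathcal N(0,I)$. Set
$$t^0_i=-\mathbb 1\{w_i<0\},\qquad t_i^1=t_i^0+\alpha\langle a_i,\Pi g\rangle.$$
The two observations are the same affine image of $\mathcal N(0,I)$ and $\mathcal N(0,I+\alpha^2\Pi)$. The KL divergence of the second from the first is at most $d^{2/3}\alpha^4/4\le10^{-4}$, so Pinsker's inequality gives the TV bound. Also $c^0=0$, and
$$w^\top c^1\ge\frac\alpha{16\sqrt\pi}-\alpha e^{-1/(2\alpha^2)}\ge\frac\alpha{30}.$$

**Case 2: $I_2$ has weight at least $1/8$.** Let $v_i=(I-\Pi)a_i$ for $i\in[d]$, and let $\Gamma\preceq\Sigma$ be their Gram matrix. Apply Lemma C.3 to $I_2$, and set $\eta^2=\lambda/\log d$. Define $t^0$ and $t^1$ by Lemma C.2, using uniform $T$ for $t^0$ and the $T$ of Lemma C.4 for $t^1$.

By Lemmas C.2(a) and C.4, the TV distance is $o(1)$. The means $c^0,c^1$ agree outside the groups. Lemma C.2(b) and (C.1) give
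$$w^\top(c^1-c^0)\ge\sum_J\sum_{i\in J}w_i\Big(\frac{c\eta^2}{\sqrt{|J|}\log d}-Cd^{-10}\Big)\ge d^{-1/6-o(1)}.$$

**Concentration.** In both cases $\gamma\ge\gamma_0$ for some $\gamma_0=d^{-1/6-o(1)}$. For each $w'\in\mathcal W$, the variable $w'^\top(t^j_+-c^j)$ has sub-Gaussian norm at most $CG$. This follows from Lemma F.2 in Case 1 and from Lemma C.2(c) in Case 2. Hence the pair is separated whenever $G\sqrt{\log2|\mathcal W|}\le\gamma_0/\log d$.

If this inequality fails, we use two points instead. The maximum defining $G$ is attained at a sign vector. So there are $w\in\mathcal W$ and $S\subset[d]$ such that the restriction $w_S$ has $\|w_S\|_\Sigma\ge G/2$. Let $t^0$ equal $1$ on $S$ and $-1$ elsewhere, and set
$$t^1=t^0+\frac{\Sigma w_S}{10\|w_S\|_\Sigma},\qquad\Gamma=\Sigma.$$
No coordinate moves by more than $1/10$. Hence $\gamma\ge w^\top(t_+^1-t_+^0)=\|w_S\|_\Sigma/10\ge G/20$, which is large enough. The shift has $\Sigma^{-1}$-norm $1/10$, so the TV distance is at most $1/20$. ∎

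*Proof of Theorem 6.1.* We bound each nonzero term of (3.3). First take a state $s$ attaining $D_{\rm act}$ and apply Proposition C.5 to $\mathcal W(s,s)$. No test has advantage $1/2$, so Lemma C.1(a) gives $\mathrm{Risk}^\star\ge cR\gamma$. For $H\ge3$, also take states $s,s'$ attaining $D_{\rm all}$ and use Lemma C.1(b). Both sets have at most $4|\mathcal A|^2$ elements. The larger of the two bounds proves the theorem. ∎

## D Proof of the Computational Lower Bound

Let $\varepsilon'=\min\{\varepsilon/3,1/20\}$, $\ell=\lceil d^{\varepsilon'}\rceil$ and $\eta=1/(4\ell)$.

**Step 1: a separated pair.** Assume the event $\mathcal E$ of Appendix B, which can be checked efficiently. Let $\Gamma_0=AA^\top/k+I/m$. Its diagonal entries lie in $[1/2,5]$, and
$$\Gamma_0\preceq5m\Pi+(I-\Pi)/m.\tag{D.1}$$
Let $\tau^0,\tau^1\in\mathbb R^n$ be the rounded vectors of Lemma C.2 for $\Gamma_0$. The coordinates of $T$ are independent, uniform for $\tau^0$ and with density $1-\cos(2\pi\,\cdot)$ for $\tau^1$.

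Order the factors as $(+,\cdot),(-,\cdot),0$. With independent $N_0\sim\mathcal N(0,\Gamma_0)$, set
$$t^j=c_1\sigma(\tau^j,-\tau^j,0),\qquad N=c_1\sigma(N_0,-N_0,0).$$
By (B.1) and (D.1), $\mathrm{Cov}(N)\preceq\Sigma$ when the constant $c_1$ is small.

Let $w=\phi(s_\circ,1)-\phi(s_\circ,2)$. The vectors $\tau^j$ and $-\tau^j$ have the same law. Lemma C.2(b) therefore gives $\gamma=w^\top(c^1-c^0)\ge c\sigma\eta^2$. By Lemma C.2(c) and (D.1), the fluctuations of $w^\top t_+^j$ are $O(\sigma\sqrt{m/n})=O(\sigma/m)=o(\gamma)$. Also $\sigma\le(K\kappa)^{-1/2}$. So the pair is $(\mathcal W(s_\circ,s_\circ),\gamma)$-separated.

Build the test $\psi$ of Lemma C.1(a) from the given learner, using the parameter $\mathbf 1_0$. The test is efficient, because the entries of $c^j$ are one-dimensional integrals needed only to inverse-polynomial accuracy. Let
$$q_j(A)=\mathbb P(\psi(t^j+N)=1\mid A),$$
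with $q_0=q_1=0$ outside $\mathcal E$. For large $d$ we have $d^{-\varepsilon}\Psi\le c\gamma$. Thus on $\mathcal E$,
$$\text{risk below }d^{-\varepsilon}\Psi\text{ on }\mathfrak D_A\quad\Longrightarrow\quad q_1(A)-q_0(A)\ge1/2.\tag{D.2}$$

**Step 2: embedding the challenge.** For $\Gamma_0$, the vector $Z$ in Lemma C.2(a) has the law of $Ag+e$, with independent
$$g\sim\mathcal N(0,8\ell^2I_k/k),\qquad e\sim\mathcal N(0,8\ell^2I_n/m).$$
Take $n$ challenge samples $(a_i,b_i)$ from Assumption 7.1 with $c=\lceil1/\varepsilon'\rceil$. Transform them as follows.

1. Draw $r$ with the law of $\|g\|_2$. Except with probability $e^{-\Omega(k)}$, we have $r\ge\ell$. Otherwise abort.
2. Append $k-\ell$ independent standard normal coordinates to each $a_i$, and add $\sqrt{r^2-\ell^2}\,a_{i,\ell+1}$ to $b_i$.
3. Add independent Gaussian noise to each $b_i$ to bring its noise variance up to $8\ell^2/m$.
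4. Apply one uniformly random orthogonal matrix to all the $a_i$, and use the results as the rows of $A$.

For a genuine challenge, the new secret has norm $r$ and uniform direction, and it is independent of $A$. So $(A,b)$ has the law of $(A,Z\bmod1)$, up to negligible error. For a uniform challenge, $b$ remains uniform and independent of $A$.

Draw $T$ as for $\tau^1$, set $W=T+b\bmod1$, and apply the formula of Lemma C.2(a) with a fresh $X$. Mirror and scale the result as in Step 1. This gives a sample of $t^1+N$ for a genuine challenge, and a sample of $t^0+N$ for a uniform one. Let $B$ be the output of $\psi$ on this sample.

**Step 3: the distinguisher.** Given $A$, simulate both priors afresh to obtain independent bits $B_j$ with means $q_j(A)$. Accept with probability $(1+B(B_1-B_0))/2$, or with probability $1/2$ if $\mathcal E$ fails. Up to negligible error, the acceptance probability for a genuine challenge exceeds that for a uniform one by
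$$\tfrac12\mathbb E_A(q_1-q_0)^2\ge0.$$
Only polynomially many pairs $(m,K)$ correspond to a given $\ell$, so the distinguisher can choose one at random. Assumption 7.1 then forces $\mathbb E_A(q_1-q_0)^2\to0$ uniformly over these pairs. Markov's inequality and (D.2) prove Theorem 7.2. ∎

In the typical hard instances, every state has probability at least a constant times its $\xi$-probability at step 2. With uniform actions, they therefore satisfy the coverage assumption of [3] at both steps.

## E Proof of Technical Lemmas

### E.1 Proof of Lemma 5.1

Call $(v_l,v_l')_{l\le m}$ a *chain* if $\|v_l\|_2=\|v'_l\|_2\le1$ and $v_l-v_l'$ is orthogonal to the span $E_{l-1}$ of all earlier vectors. For a chain, put
$$S(a,\beta)=\sum_{l\le m}\big[(\beta+\langle a,v_l\rangle)_+-(\beta+\langle a,v_l'\rangle)_+\big].$$

**Step 1: one chain.** Let $a\sim\mathcal N(0,I_k)$, and condition on its projection onto $E_{l-1}$. Then $\langle a,v_l\rangle$ and $\langle a,v'_l\rangle$ have the same law, so the $l$-th term has conditional mean zero. It is bounded in absolute value by $|\langle a,v_l-v_l'\rangle|$, and this inner product is conditionally a centered normal of variance at most 4. Hence $\mathbb Ee^{\lambda S(a,\beta)}\le e^{C\lambda^2m}$ for all $\lambda$ and $\beta$.

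Let $\bar S(a)$ be the maximum of $S(a,\beta)$ over $\beta\in m^{-1}\mathbb Z\cap[-2m,2m]$. This grid has at most $n$ points, so $\mathbb Ee^{\lambda\bar S(a)}\le ne^{C\lambda^2m}$ for $\lambda\ge0$. For a large constant $C_1$, Chernoff's bound gives
$$\mathbb P\Big(\frac1n\sum_i\bar S(a_i)>C_1\sqrt{m\log n}\Big)\le n^{-5n}.$$

**Step 2: all chains and all offsets.** Chains lie in a ball of radius $\sqrt{2m}$ in $\mathbb R^{2mk}=\mathbb R^{2n}$. They therefore have a $(1/n)$-net consisting of at most $n^{4n}$ chains. Take a union bound over this net. Assume also that all $\|a_i\|_2\le2m$, which holds with probability $1-o(1)$.

Moving to the nearest chain in the net changes $S(a_i,\beta)$ by at most $2m\sqrt{2m}/n\le1$. Moreover, $S(a_i,\cdot)$ is $m$-Lipschitz and is constant on each side of $[-2m,2m]$. Thus, for every chain and every $b$,
$$\sum_l\big(f_b(v_l)-f_b(v_l')\big)=\frac1n\sum_iS(a_i,b_i)\le C_1\sqrt{m\log n}+2=:m\epsilon.\tag{E.1}$$

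**Step 3: greedy construction.** Suppose that for some $b$ no subspace of dimension at most $2m$ achieves error $\epsilon$. For $l=1,\dots,m$, choose a pair that violates the bound for $E_{l-1}$, ordered so that $f_b(v_l)-f_b(v'_l)>\epsilon$. These pairs form a chain that contradicts (E.1). ∎

### E.2 Proof of Lemma C.1

**Step 1: the instances.** Let $\Delta=(c^1-c^0)/2$ and $\bar c=(c^0+c^1)/2$. Let $\theta_2$ attain $R$, let $\theta_1=\mathbf 1-R\bar c$, and let all later rewards vanish.

For a typical $t$, let $\mu_{1,i}$ spread mass $\rho+t_i$ uniformly over the maximizers of $V_2^\star$, and the remaining mass uniformly over its minimizers. This is valid because $\|t\|_\infty=o(1)$. Fix all other factors independently of $t$. By (3.2),
$$Q_1^\star(x)=\text{const}+R\,\phi(x)^\top(t_+-\bar c).$$
For typical $t^j$, the vector $t_+^j-\bar c$ is within $\gamma/100$ of $(2j-1)\Delta$ in $|\cdot|_{\mathcal W}$.

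**Step 2: no policy is good under both hypotheses.** Suppose first that $a\mapsto\phi(\cdot,a)^\top\Delta$ has span at least $\gamma/8$ at $s$ or at $s'$. This always holds in case (a), where the span is $\gamma/2$. For any distribution over actions at that state, its regrets against the payoffs $\phi^\top\Delta$ and $-\phi^\top\Delta$ sum to this span. Since $Q^\pi\le Q^\star$, every policy has suboptimality at least $R\gamma(1/16-1/100)\ge R\gamma/20$ on all typical instances of one hypothesis.

Otherwise we are in case (b), and both spans are below $\gamma/8$. The joint span over the two states is $\gamma/2$. After possibly exchanging $s$ and $s'$, we therefore have $(\phi(s,a)-\phi(s',a'))^\top\Delta\ge\gamma/4$ for all $a,a'$. Delay the construction of Step 1 by one step. Then for typical $t^j$,
$$(2j-1)\big(V_2^\star(s)-V_2^\star(s')\big)\ge R\gamma/5.$$
Let $(s_0,a_0,a_0')$ attain $\delta$, and let $I=\{i:\phi_i(s_0,a_0)>\phi_i(s_0,a_0')\}$. At step 1 use zero reward. Let factor $i$ lead to $s$ if $i\in I$, and to $s'$ otherwise. Then
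$$Q_1^\star(s_0,a)=\text{const}+(1-\rho)\big(V_2^\star(s)-V_2^\star(s')\big)\sum_{i\in I}\phi_i(s_0,a).$$
The last sum has span $\delta$ over actions. So every policy has suboptimality at least $(1-\rho)R\delta\gamma/10$ on all typical instances of one hypothesis.

**Step 3: simulating the data.** Only one step of the data depends on $t$. Given $Y\sim\mathcal N(t,\Gamma)$, sample the $K$ state-action pairs of that step. Let $X\in\mathbb R^{K\times d}$ be their feature matrix, and let $\hat\Lambda=X^\top X$.

On (A.1) we have $\Gamma\preceq c_\rho^2\hat\Lambda^{-1}$. Add independent Gaussian noise to $Y$ to obtain $\hat t\sim\mathcal N(t,c_\rho^2\hat\Lambda^{-1})$. With a fresh $g\sim\mathcal N(0,I_K)$,
$$X\hat t/c_\rho+(I-X\hat\Lambda^{-1}X^\top)g\sim\mathcal N(Xt/c_\rho,I_K).$$
Send transition $\tau$ to a uniform maximizer if coordinate $\tau$ exceeds $z_\rho$, and to a uniform minimizer otherwise.

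By Taylor's theorem, the first outcome has probability $\rho+\phi(x^\tau)^\top t+O(\|t\|_\infty^2)$. The correct probability is $\rho+\phi(x^\tau)^\top t$. Summing the Bernoulli KL divergences and applying Pinsker's inequality bounds the TV error, for typical $t$, by
$$K^{-1/2}+C\sqrt K\,\|t\|_\infty^2\le K^{-1/2}+\frac{C\log^2d}{\sqrt K\kappa}=o(1).$$

**Step 4: the test.** Run the learner on the simulated data. Use Step 2 to select a hypothesis under which its policy is bad, and output the other hypothesis. If $c$ is small, Markov's inequality bounds each error probability by $1/10+o(1)$. ∎

### E.3 Proof of Lemma C.2

(a) Take $X=N+N'$ and $Z=(N-N')/(2\eta)$. These jointly Gaussian vectors are uncorrelated, hence independent, and $N'/\eta=X/(2\eta)-Z$.

(b) Let $h_i$ be the periodic density of $T_i$. Given $N_i'=v$, the density of $t_i$ is $h_i(x/\eta)/\eta$ on $[v-\eta/2,v+\eta/2)$. So the unconditional density of $t_i$ is $q(x)h_i(x/\eta)$, where $q$ is the density of $N_i'+\mathrm{Unif}[-\eta/2,\eta/2]$.

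Put $\omega=2\pi/\eta$. We have $q(0)\ge c$. The function $xq(x)$ and its first three derivatives are bounded and integrable, with absolute constants. Three integrations by parts give
$$-\int_0^\infty xq(x)\cos(\omega x)\,dx=\frac{q(0)}{\omega^2}+O(\omega^{-3})\ge c\eta^2.$$
Finally, $\mathbb E[(t_i)_+\mid T_i]\le C$, so an $L^1$ error of $\epsilon$ in the density changes the mean by at most $C\epsilon$.

(c) Condition on $N'$ and consider a block $J$. If $T_J$ were uniform, $\sum_{i\in J}w_i(t_i)_+$ would be a sum of independent terms with ranges at most $|w_i|$, and Hoeffding's inequality would apply. A density bounded by 2 at most doubles the tail probabilities. So the centered block sum has sub-Gaussian norm at most $C\|w_J\|_2$. The blocks are independent, and together they contribute $C\|w\|_2$.

The conditional mean is $\sum_iw_im_i(N_i')$, where
$$m_i(v)=\frac1\eta\int_{v-\eta/2}^{v+\eta/2}x_+h_i(x/\eta)\,dx.$$
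Periodicity and $h_i\le2$ give $0\le m_i'\le2$ almost everywhere. Writing $N'=\Gamma^{1/2}g$ with $g$ standard normal, the conditional mean is a Lipschitz function of $g$ with constant $2\max_{\|u\|_\infty\le1}\|u\circ w\|_\Gamma$. Lemma F.2 completes the proof. ∎

### E.4 Proof of Lemma C.3

We combine random isolation in the spirit of [17] with the decoupling used for random subdictionaries [18]. Let
$$\iota=10\log_2d,\qquad r_0=\lceil\sqrt{\log d}\rceil,\qquad\tau_r=\tfrac12(100\iota)^{-r}\quad(0\le r\le r_0).$$
Every $\tau_r$ is $d^{-o(1)}$.

**Step 1: isolation.** Let $n_i(r)=\#\{j:|\langle v_i,v_j\rangle|\ge\tau_r\}$. Since $1\le n_i(0)\le\dots\le n_i(r_0)\le d$, each $i$ has some $r<r_0$ with $n_i(r+1)\le d^{1/r_0}n_i(r)$.

Choose $r<r_0$ uniformly, and choose $q$ uniformly from $2^{-1},\dots,2^{-\lceil\log_2d\rceil-1}$. Put each index in a set $\mathcal U$ independently with probability $q$. Call $i$ *isolated* if exactly one $j\in\mathcal U$ has $|\langle v_i,v_j\rangle|\ge\tau_{r+1}$, and this index $j=j(i)$ has $|\langle v_i,v_j\rangle|\ge\tau_r$.

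With probability at least $1/(r_0\iota)$, the scale $r$ is suitable for $i$ and $qn_i(r+1)\in(1/4,1/2]$. In that case $i$ is isolated with probability
$$n_i(r)\,q(1-q)^{n_i(r+1)-1}\ge d^{-1/r_0}/8.$$
We can therefore fix $r$ and $\mathcal U$ for which the isolated indices have weight at least $\omega:=d^{-1/r_0}/(64r_0\iota)=d^{-o(1)}$. From now on, $i$ ranges over isolated indices. Write $\tau=\tau_r$ and $\zeta=\tau_{r+1}=\tau/(100\iota)$.

**Step 2: removing heavy directions.** Let $\Delta=4d^{1/3}/(\omega\zeta^2)$. Let $P$ project onto the eigenspaces of $\sum_iv_{j(i)}v_{j(i)}^\top$ with eigenvalue above $\Delta$. Its rank is at most $d/\Delta$, so
$$\sum_iw_i\|Pv_i\|_2^2\le d^{1/3}/\Delta=\omega\zeta^2/4.$$
Discard the indices with $\|Pv_i\|_2>\zeta$. They have weight at most $\omega/4$.

For the remaining indices, put $u_i=(I-P)v_{j(i)}$. Then
$$|\langle u_i,v_i\rangle|\ge\tau-\zeta,\qquad|\langle u_i,v_{i'}\rangle|\le2\zeta\quad\text{if }j(i)\ne j(i').$$
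We also have $\sum_iu_iu_i^\top\preceq\Delta I$. Since $w_i\ge1/(4d)$, the same bound holds for $\sum_iv_iv_i^\top$.

**Step 3: forming groups.** Let $B=\Delta/\zeta^2=d^{1/3+o(1)}$. Each class $\{i:j(i)=j\}$ has at most $\Delta/\tau^2\le B$ elements. Merge whole classes into groups with sizes in $[B,2B]$, and discard the fewer than $B$ indices left over.

The hypotheses imply $w_i\le2d^{-2/3}$, so the discarded weight is at most $d^{-1/3+o(1)}\le\omega/4$. The groups thus have total weight at least $\omega/2$.

**Step 4: conditioning of a transversal.** Let $(i_J)$ be a random transversal, and let $U,V$ have columns $u_{i_J},v_{i_J}$. Both $\mathbb EUU^\top$ and $\mathbb EVV^\top$ are at most $(\Delta/B)I=\zeta^2I$. Lemma F.1 with $t=\iota$ shows that, with probability at least $1-2d^{-9}$,
$$\|U\|^2\le\iota,\qquad\sum_{J\not\ni i}\langle u_{i_J},v_i\rangle^2\le4\iota\zeta^2\quad\text{for every grouped }i.\tag{E.2}$$
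Here we used $\mu=\beta=1$ for the first bound. For the second, we used $\mu=\beta=4\zeta^2$ in dimension one and a union bound.

Fix a partition of the groups into two parts, with corresponding submatrices $U_1$ and $V_2$. Condition on the first part, assuming that the restrictions of (E.2) to this part hold. The columns of $U_1^\top V_2$ are then independent, with squared norms at most $4\iota\zeta^2$. Their second moments sum to at most $\iota\zeta^2I$. Applying Lemma F.1 again, $\|U_1^\top V_2\|\le2\iota\zeta$ except with overall probability $3d^{-9}$. This norm never exceeds $d$.

Let $O$ be the off-diagonal part of $U^\top V$. It equals four times the average over all partitions of the zero-padded matrices $U_1^\top V_2$. Jensen's inequality gives $\mathbb E(\|O\|-8\iota\zeta)_+\le12d^{-8}$. By Markov's inequality, $\|O\|\le9\iota\zeta=0.09\tau$ except with probability $d^{-6}$.

The diagonal entries of $U^\top V$ have absolute value at least $0.99\tau$, so $\sigma_{\min}(U^\top V)\ge\tau/2$. Together with (E.2), this gives $V^\top V\succeq\lambda I$ for $\lambda=\tau^2/(4\iota)$. ∎

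### E.5 Proof of Lemma C.4

We adapt to blocks the comparison with an erasure channel that Polyanskiy and Wu [19] use to prove an inequality of Samorodnitsky. Write $\mathrm{KL}(\cdot)$ for divergence from the uniform distribution, and let $W=T+Z\bmod1$. Coordinates outside the groups are independent and uniform, so we omit them.

For each group $J$, define a *probe* $Y_J=(i_J,\ Z_{i_J}+T'_J\bmod1)$. Here $i_J$ is uniform in $J$ and $T'_J$ has density $1+\cos(2\pi\,\cdot)$. All these choices are independent.

**Step 1: one group.** Let $Z_J$ have an arbitrary law, and put $m_i=|\mathbb Ee^{2\pi\mathrm iZ_i}|$. By (C.1) and orthogonality,
$$\mathrm{KL}(W_J)\le\|\mathbb Eh_J(\cdot-Z_J)-1\|_{L^2}^2\le\frac1{|J|\log^2d}\sum_{i\in J}m_i^2+2d^{-20}.$$
Given $i_J=i$, the second entry of the probe has a density that is a translate of $1+m_i\cos(2\pi\,\cdot)$. The inequality $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$ gives
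$$\mathrm{KL}(Y_J)\ge\frac1{4|J|}\sum_{i\in J}m_i^2.$$
Hence $\mathrm{KL}(W_J)\le\mathrm{KL}(Y_J)+2d^{-20}$ for every law of $Z_J$.

**Step 2: all groups.** Replace the blocks $W_J$ by the probes $Y_J$ one at a time. These variables are conditionally independent given $Z$. Conditioning on the variables of the other groups therefore changes only the law of $Z_J$. The chain rule and Step 1 give
$$\mathrm{KL}(W)\le\mathrm{KL}((Y_J)_J)+2d^{-19}.$$

**Step 3: the probes are nearly uniform.** The transversal $S=(i_J)$ is exactly uniform. Given $S$, the second entries of the probes have joint density
$$\mathbb E\prod_J\big(1+\cos2\pi(x_J-Z_{i_J})\big)\le2^d.$$
Its Fourier coefficients are supported on $\nu\in\{0,\pm1\}^S$ and have modulus
$$2^{-\|\nu\|_1}\exp(-\pi^2\nu^\top\Gamma_{SS}\nu/\eta^2).$$
If $\Gamma_{SS}\succeq(\eta^2\log d)I$, Parseval's identity bounds the conditional $\chi^2$ divergence, and hence the KL divergence, by $(1+d^{-19})^d-1\le2d^{-18}$. Otherwise the KL divergence is at most $d\log2$. Altogether,
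$$\mathrm{KL}(W)\le2d^{-19}+2d^{-18}+(\log2)/d\le1/d.\qquad∎$$

## F Auxiliary Lemmas

**Lemma F.1 (Matrix Chernoff [20]).** *Let $Y$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $\beta$.*

- *If $\mathbb EY\preceq\mu I$ and $t\ge1$, then $\mathbb P(\|Y\|\ge t\mu)\le p\,(e^{t-1}/t^t)^{\mu/\beta}$.*
- *If $\mathbb EY\succeq\mu I$, then $\mathbb P(\lambda_{\min}(Y)\le\mu/2)\le p\,e^{-\mu/(8\beta)}$.*

**Lemma F.2 (Gaussian concentration [21]).** *If $f$ is $L$-Lipschitz and $g$ is a standard Gaussian vector, then $f(g)-\mathbb Ef(g)$ has sub-Gaussian norm at most $CL$. For $k\le n$, all singular values of an $n\times k$ standard Gaussian matrix lie in $[\sqrt n-\sqrt k-t,\ \sqrt n+\sqrt k+t]$ with probability at least $1-4e^{-ct^2}$.*
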